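# The Uniform-in-Time Strong Order of Approximation for Nonconvex Langevin Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a strongly convex potential, the Euler–Maruyama scheme follows the Langevin diffusion driven by the same noise with order one, uniformly in time. We study this pathwise error when convexity holds only outside a ball. Let $\alpha$ be the critical moment of the linearized flow, which accumulates curvature of both signs. If the top Lyapunov exponent is nonzero, the $p$-th moment of the error at step size $h$, maximized over time, is $h^{\min\{p,\alpha\}+o(1)}$. No method using the same Brownian increments has a better exponent. Order one holds in every $L^p$ exactly for convex potentials, while in dimension one it always holds in $L^1$. For every Morse potential with at least two wells, the optimal root-mean-square order tends to $1/2$ as the temperature tends to zero. In every dimension $d\ge5$ we also construct a potential with a positive Lyapunov exponent. Its diffusion does not synchronize under common noise, and no such method converges uniformly in time.

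## 1 Introduction

We study the pathwise approximation of

$$dX_t=b(X_t)\,dt+\sqrt{2\varepsilon}\,dW_t,\qquad X_0=x_0\in\mathbb R^d, \tag{1}$$

over unbounded time intervals. The main case is the Langevin drift $b=-\nabla V$. The standard discretization, also called the unadjusted Langevin algorithm, is

$$Y_{t+h}=Y_t+h\,b(Y_t)+\sqrt{2\varepsilon}\,(W_{t+h}-W_t),\qquad Y_0=x_0. \tag{2}$$

On a fixed horizon, $X_t-Y_t$ has order $h$ in every $L^p$. For contractive drifts, such strong error bounds are uniform in time (Durmus and Moulines, 2019; Fang and Giles, 2020). Multilevel Monte Carlo for invariant measures relies on this uniformity (Giles et al., 2020).

For nonconvex potentials, the *laws* of $X_t$ and $Y_t$ still stay close (Talay, 1990; Eberle and Majka, 2019). These results do not compare paths driven by the same noise. Such paths can separate at a saddle and enter different wells, and Grönwall's inequality controls their distance only up to times of order $\log(1/h)$. This leads to the question:

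> *Without convexity, how accurately can a Langevin path be computed from its Brownian increments, uniformly in time?*

**Contributions.**

1. **The optimal order.** Theorem 3.1 identifies the uniform-in-time $L^p$ order as $\min\{1,\alpha/p\}$. The Euler scheme attains it. The lower bound holds for every method based on the grid, at every time beyond $C\log(1/h)$.
2. **The exponent in terms of the potential.** Theorem 4.1 shows that $\alpha=\infty$ exactly for convex $V$, and that $\alpha>1$ in dimension one. It also computes the low-temperature limit of $\alpha$ in every dimension.
3. **A gradient system that cannot be tracked.** Theorem 4.2 gives a potential for which the error stays bounded below as $h\to0$. It also shows that additive noise need not synchronize a gradient flow.

**Relation to prior work.** The approach comes from Kawata, Nitanda and Suzuki (2026), who study particle approximations of perturbed Wasserstein gradient flows. They propagate errors through the signed curvature accumulated along a reference path. In their example, amplification beyond order $\rho^{-1}$ is confined to an event of probability $O(\rho)$. They also fix the reference path first and complete its Gaussian input with independent noise. We apply both ideas to time discretization, where unstable episodes recur indefinitely, and show that the trade-off between amplification and probability gives the exact order.

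Moment Lyapunov exponents, and the role of their zeros in the separation of nearby trajectories, are classical (Kesten, 1973; Arnold, 1984; Baxendale and Stroock, 1988). Pikovsky (1992) discusses the resulting power laws in physics. Crisan, Dobson and Ottobre (2021) use accumulated curvature to obtain uniform *weak* error bounds. Fang and Giles (2019) observe numerically that coupled discretizations fall into different wells, and they alter the coupling to prevent it. Our lower bound starts from the finite-horizon idea of Clark and Cameron (1980) and the noise coupling of Müller-Gronbach and Yaroslavtseva (2023). We know of no earlier determination of the uniform strong order without contractivity.

Flandoli, Gess and Scheutzow (2017) derive synchronization of gradient systems from local stability. They verify it in cases such as small noise and leave the general case open. Theorem 4.2 settles that case negatively. Its dimension threshold is the one known for isotropic potential flows (Le Jan, 1985; Baxendale and Harris, 1986), where the noise itself varies in space. Burdzy, Chen and Pal (2013) prove a related non-coalescence result for reflected Brownian motion.

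**Scope.** The dimension, drift and temperature are fixed as $h\to0$, and constants depend on them. Our bounds hold for every admissible drift. Their exponents can differ only when the top Lyapunov exponent is exactly zero.

## 2 Coupled exact and discretized dynamics

### 2.1 The diffusion and its linearization

Throughout, $b$ is smooth and contractive outside a ball, as specified in Assumption 5.1. Let $\varphi_{t,s}$ be the stochastic flow of (1) and set $X_t^x=\varphi_{t,0}(x)$. Let $P_t$ be the semigroup and $\mu$ the invariant law. Along $X^x$, define

$$\partial_tJ_{t,s}=Db(X_t^x)J_{t,s},\qquad J_{s,s}=I,\qquad J_t(x)=J_{t,0}.$$

### 2.2 Grid methods and error metrics

Let $h=1/n$ with $n\in\mathbb N$. A *grid time* is a nonnegative multiple of $h$. A *grid method* $A$ is a measurable function of $(W_{kh})_{k\ge0}$ and of randomness independent of $W$. For $p>0$ and a grid time $t$, set

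$$e_p(n,t)=\mathbb E|X_t-Y_t|^p,\qquad e_p^*(n,t)=\inf_A\mathbb E|X_t-A|^p\le e_p(n,t).$$

### 2.3 The auxiliary path

Fix a grid time $s$ and generate $W$ first. Form $W'$ by replacing the Brownian bridges between consecutive grid points of $[s,s+1]$ with independent copies. Let $X'$ solve (1) with $W'$.

The two Brownian motions agree on the grid and outside $[s,s+1]$. Thus $(A,X_t)$ and $(A,X'_t)$ have the same law for every grid method, and

$$e_p^*(n,t)\ge2^{-p-1}\,\mathbb E|X_t-X_t'|^p. \tag{3}$$

## 3 Curvature-driven error theory

### 3.1 Response exponents

Define the curvature $\kappa(x)=-\max_{|u|=1}\langle u,Db(x)u\rangle$. For a gradient drift it is the least eigenvalue of $\nabla^2V(x)$. Differentiating $|J_{t,s}u|^2$ gives

$$\|J_{t,s}\|\le\exp\Big(-\int_s^t\kappa(X_r^x)\,dr\Big). \tag{4}$$

The right side is the analogue of the curvature propagator of Kawata et al. To obtain matching lower bounds, we define the exponents through the matrix on the left.

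**Definition 3.1 (Response exponents).** For $q\ge0$, let

$$M_t(q)=\sup_x\mathbb E\|J_t(x)\|^q,\qquad\Lambda(q)=\lim_{t\to\infty}\frac{\log M_t(q)}t=\inf_{t>0}\frac{\log M_t(q)}t.$$

With $\sup\emptyset=0$, set

$$\alpha=\sup\{q>0:\Lambda(q)<0\},\qquad\bar\alpha=\sup\{q\ge0:\Lambda(q)\le0\}.$$

The top Lyapunov exponent is $\lambda=\lim_{t\to\infty}t^{-1}\int\mathbb E\log\|J_t(x)\|\,\mu(dx)$.

Both limits exist by subadditivity. The function $\Lambda$ is finite and convex, with $\Lambda(0)=0$. It is therefore negative on $(0,\alpha)$ and positive on $(\bar\alpha,\infty)$. Moreover, $\alpha=\bar\alpha$ whenever $\alpha>0$.

### 3.2 Main theorem

**Theorem 3.1 (Optimal uniform-in-time order).** Under Assumption 5.1, fix $x_0$ and $p,\eta>0$. There are $c,C>0$ such that the following hold for all large $n$ and all grid times $t$.

1. If $p<\alpha$, then $e_p(n,t)\le Cn^{-p}$. If $p\ge\alpha$, then $e_p(n,t)\le Cn^{-\alpha+\eta}$.
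2. If $t\ge1$, then $e_p^*(n,t)\ge cn^{-p}$. If $\bar\alpha<\infty$ and $t\ge C\log n$, then $e_p^*(n,t)\ge cn^{-\bar\alpha-\eta}$.
3. If $\lambda<0$, then $\alpha=\bar\alpha>0$. If $\lambda>0$, then $\alpha=\bar\alpha=0$.

In particular, whenever $\lambda\ne0$,

$$\sup_te_p(n,t)=n^{-\min\{p,\alpha\}+o(1)},\qquad\sup_te_p^*(n,t)=n^{-\min\{p,\alpha\}+o(1)}.$$

**Rare amplification determines the higher moments.** When $\alpha>0$, the typical error has size $h$. With probability about $h^\alpha$, the path has just spent long enough in negative curvature to magnify this error to nearly unit size. The two contributions to the $p$-th moment are $h^p$ and $h^\alpha$.

**Example 3.1 (A quadratic-plus-cosine double well).** Take $d=1$ and $V(x)=x^2/2+2\cos x$. By Theorems 3.1 and 4.1, at every temperature,

$$\sup_t\mathbb E|X_t-Y_t|\asymp h.$$

At small temperature, $\sup_t(\mathbb E|X_t-Y_t|^2)^{1/2}=h^{\alpha/2+o(1)}$, where $\alpha\to1$ as $\varepsilon\to0$.

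## 4 The exponent for gradient drifts

Let $b=-\nabla V$ satisfy Assumption 5.1, so that $\mu\propto e^{-V/\varepsilon}$. For a symmetric matrix $H$, write $H^-=(|H|-H)/2$.

### 4.1 Convexity, dimension one and low temperature

If all critical points of $V$ are nondegenerate, set

$$\alpha_0=\min\left\{\frac{\operatorname{tr}\,(\nabla^2V(z))^-}{\|(\nabla^2V(z))^-\|}:\ \nabla V(z)=0,\ z\text{ is not a local minimum}\right\},$$

with $\min\emptyset=\infty$.

**Theorem 4.1 (Values of the exponent).**

1. If $V$ is convex, then $\alpha=\infty$. Otherwise $\bar\alpha<\infty$. Thus order one holds uniformly in time in every $L^p$ if and only if $V$ is convex.
2. If $d=1$, then $\alpha\ge1+\gamma/\|V''\|_\infty$, where $\gamma>0$ is the spectral gap of (1).
3. If all critical points are nondegenerate, then $\alpha=\bar\alpha$ for small $\varepsilon$, and $\alpha\to\alpha_0$ as $\varepsilon\to0$. If $V$ also has at least two local minima, then $\alpha_0=1$.

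### 4.2 Failure of tracking and synchronization

**Theorem 4.2 (A chaotic gradient diffusion).** Let $d\ge5$ and $\varepsilon=1$. There is a smooth $V$ satisfying Assumption 5.1 for which $\lambda>0$. For this potential there are $c,c_p>0$ such that

$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E\min\{|X_s^x-X_s^y|,1\}\,ds\ge c\qquad\text{for all }x\ne y, \tag{5}$$

and $\sup_te_p^*(n,t)\ge c_p$ for every $n\ge1$ and $p>0$.

## 5 Technical assumptions and proof overview

### 5.1 Technical assumptions

**Assumption 5.1 (Smoothness and contraction at infinity).** We have $\varepsilon>0$ and $b\in C^2$, with $\|Db\|\le L$ and $D^2b$ bounded. There are $m,R>0$ such that $\kappa(x)\ge m$ for $|x|\ge R$.

The negative curvature inside the ball need not be small.

### 5.2 Proof sketch

**Upper bound (Appendix A.2).** For $q<\alpha$, nearby paths contract in $q$-th moment. Distant paths are brought together by excursions into the contractive region. Hence the errors created in successive unit intervals are forgotten geometrically.

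**Lower bound (Appendices A.3–A.4).** Resampling the bridges creates a displacement of size $h$ with variance in every direction. For $q>\bar\alpha$, the reference path amplifies it by almost $1/h$ with probability at least $h^q$. We select paths whose growth is regular on all subintervals, which keeps the linearization valid.

**Gradient drifts (Appendix B).** Moments of the propagator in (4) form a Feynman–Kac semigroup. At low temperature, its decay rate compares the escape rate from each saddle with the expansion rate there. The chaotic example comes from a second-order expansion in a weak oscillating potential.

## 6 Conclusion

Accumulated curvature determines the uniform-in-time strong order through one critical moment. Any nonconvexity lowers the order of sufficiently high moments, and no other use of the grid increments restores it.

**Limitations and future directions.** We have not excluded $\alpha=0<\bar\alpha$, which requires $\Lambda$ to vanish on an interval. For $p\ge\alpha$ we determine only the exponent. The lower bounds do not cover adaptive sampling of $W$. We do not decide whether Theorem 4.2 extends to dimensions two, three and four.

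**AI use statement.** This paper was written by a language model, and its proofs have not been machine-checked. Works other than Kawata et al. are cited from memory.

## Appendix A. Proof of the main theorem

**Notation.** Constants $c,C>0$ do not depend on $n$ or on time. Write $\sigma=\sqrt{2\varepsilon}$ and $B_R=\{|x|\le R\}$. All singular values of $J_{t,s}$ lie between $e^{-L(t-s)}$ and $e^{L(t-s)}$.

### A.1 Preliminary estimates

**Lemma A.1 (Standard bounds).**

(a) Let $r_t=|X_t^x-X_t^y|$ and $R_*=4R(L+m)/m$. Then $r_t\le\max\{R_*,r_0e^{-mt/2}\}$.

(b) Every moment of $X_t$ and $Y_t$ is bounded uniformly in $t$ and in large $n$. The law of $X_t^x$ converges to $\mu$ in total variation, uniformly for $x$ in bounded sets.

(c) If $Y$ starts at $x$, then $\mathbb E|X_t^x-Y_t|^p\le C_p(1+|x|)^ph^p$ at grid times $t\le1$.

(d) For all $S\ge1$ and $K>0$, we have $\inf_x\mathbb P(|X_t^x|\ge K\text{ for all }t\in[1/2,S])>0$.

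(e) (Wang's Harnack inequality.) For $r>1$ and bounded $F\ge0$,

$$(P_1F(x))^r\le e^{C_r|x-y|^2}P_1(F^r)(y).$$

*Proof.* (a) A segment meets $B_R$ in length at most $2R$. Integrating $Db$ along it gives $\dot r_t\le-mr_t+2R(L+m)$.

(b) The same calculation gives $\langle b(x),x\rangle\le-m|x|^2+C|x|$. Hence $|x+hb(x)|^2\le(1-mh)|x|^2+Ch$ for small $h$. The usual drift inequalities for $|x|^{2j}$ give the moment bounds. Since the noise is nondegenerate, Harris' theorem gives the convergence (Mattingly et al., 2002).

(c) By Itô's formula, the defect $\int_{kh}^{(k+1)h}(b(X_u^x)-b(X_{kh}^x))\,du$ is the sum of two terms. One has $L^p$ norm $O((1+|x|)h^2)$. The other is a martingale difference of $L^p$ norm $O(h^{3/2})$. Apply the Burkholder and Grönwall inequalities for $p\ge2$, and Jensen's inequality for smaller $p$.

(d) On $\{\sup_{t\le S}|W_t|\le1\}$ we have $|X_t^x|\ge e^{-LS}|x|-C$, which handles large $|x|$. For bounded $x$, choose a smooth path from $x$ that lies outside $B_{K+1}$ on $[1/2,S]$. The controls producing these paths can be taken with bounded Cameron–Martin norm. Tubes of fixed width around them therefore have probability bounded below, and Grönwall's inequality concludes.

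(e) The process $X_t^y+(1-t)(x-y)$ starts at $x$ and ends at $X_1^y$. It solves (1) with an extra drift bounded by $(1+L)|x-y|$. Apply Girsanov's theorem and Hölder's inequality. ∎

### A.2 Contraction and the upper bound

**Lemma A.2 (Two-point contraction).** If $0<q<\alpha$, then for all $x,y,t$,

$$\mathbb E|X_t^x-X_t^y|^q\le Ce^{-ct}|x-y|^q.$$

*Proof.* **Step 1: contract near the diagonal.** Choose $T\ge1$ with $M_T(q)\le1/4$. Because the noise is additive, Taylor's formula gives the deterministic bound

$$|X_T^y-X_T^x-J_T(x)(y-x)|\le C_T|x-y|^2.$$

Hence there is $\rho\in(0,R_*]$ such that $\mathbb Er_T^q\le r_0^q/2$ whenever $r_0\le\rho$.

Let $u_j$ be the supremum of $\mathbb Er_{jT}^q$ over initial pairs with $r_0\le R_*$. By Lemma A.1(a), $u_j\le R_*^q$.

For $r_0\le\rho$, let $\tau$ be the first $i$ with $r_{iT}>\rho$. Induction gives $\mathbb E[r_{iT}^q;\tau\ge i]\le2^{-i}r_0^q$, so $\mathbb P(\tau=i)\le2^{-i}(r_0/\rho)^q$. The Markov property yields

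$$\mathbb Er_{jT}^q\le2^{-j}r_0^q+(r_0/\rho)^q\sum_{i=1}^j2^{-i}u_{j-i}. \tag{6}$$

**Step 2: return to the diagonal.** Let $U=\limsup_ju_j$. Define $v_j$ like $u_j$, but over pairs with $r_0\le2^{-1/q}\rho$. Then $v_j\le u_j$, and (6) gives $\limsup_jv_j\le U/2$.

Suppose $r_0\le R_*$ and $|X_t^x|\ge R+R_*$ on $[1/2,kT]$. The segment between the two paths then stays in the contractive region, so $r_{kT}\le R_*e^{-m(kT-1/2)}$. Fix $k$ so that this is at most $2^{-1/q}\rho$. By Lemma A.1(d), there is $\theta>0$ with

$$u_{j+k}\le\theta v_j+(1-\theta)u_j.$$

Thus $U\le(1-\theta/2)U$, and $U=0$.

**Step 3: iterate.** We claim that $\mathbb Er_{2jT}^q/r_0^q\to0$ uniformly over distinct initial points.

- For $r_0\le\rho$, this follows from (6).
- If $r_0>\rho$ and $r_0e^{-mjT/2}\le R_*$, then $r_{jT}\le R_*$, and the ratio is at most $u_j/\rho^q$.
- Otherwise, Lemma A.1(a) bounds the ratio by $e^{-qmjT/2}$.

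Choose $j$ so that the ratio is at most $1/2$, and iterate with the Markov property. Intermediate times are covered by $r_{t+s}\le e^{Ls}r_t$. ∎

**Proof of Theorem 3.1(1).** With $j=\lfloor t\rfloor$, write

$$Y_t-X_t=Y_t-\varphi_{t,j}(Y_j)+\sum_{i=1}^j\Big[\varphi_{t,i}(Y_i)-\varphi_{t,i}\big(\varphi_{i,i-1}(Y_{i-1})\big)\Big].$$

Let $0<q<\alpha$. The flow $\varphi_{t,i}$ is independent of both its arguments in the $i$-th summand. By Lemmas A.1(b,c) and A.2, that summand has $q$-th moment at most $Ce^{-c(t-i)}h^q$. The initial difference has $q$-th moment at most $Ch^q$.

Sum using Minkowski's inequality if $q\ge1$, and subadditivity of $z\mapsto z^q$ otherwise. This gives $e_q(n,t)\le Ch^q$.

For $p\ge\alpha>0$ and $\zeta\in(0,1)$, Hölder's inequality and Lemma A.1(b) give $e_p\le C_\zeta e_q^{1-\zeta}$. Take $q$ close to $\alpha$ and $\zeta$ small. If $\alpha=0$, Lemma A.1(b) alone suffices. ∎

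### A.3 The displacement created by the bridges

Use the auxiliary path of Section 2.3. Let $\mathcal F=\sigma(W_u:u\le s+1)$ and $\delta=X'_{s+1}-X_{s+1}$.

**Lemma A.3 (Displacement in every direction).** For large $n$ and every grid time $s$, there is $\mathcal A\in\mathcal F$ with $\mathbb P(\mathcal A)\ge c$ on which $|X_{s+1}|\le C$ and

$$\mathbb P\big(|\langle v,\delta\rangle|\ge ch,\ |\delta|\le Ch\ \big|\ \mathcal F\big)\ge c\qquad\text{for every unit vector }v.$$

*Proof.* **Step 1: fix the grid path.** Let $\mathcal G$ be generated by $W$ up to time $s$ and its grid values in $[s,s+1]$. Let $\bar W$ interpolate these values linearly. Let $\bar X$ start from $X_s$ and be driven by $\bar W$, with linearization $\bar J$.

Put $\omega=\sup_{[s,s+1]}|W-\bar W|$. It is independent of $\mathcal G$, and $\mathbb E\omega\to0$ as $n\to\infty$. On this interval, Grönwall's inequality gives

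$$|X_u-\bar X_u|+\|J_{s+1,u}-\bar J_{s+1,u}\|\le C\omega. \tag{7}$$

By Lemma A.1(d) and (7), the event $\mathcal A_0=\{|\bar X_u|\ge R\text{ on }[s+1/2,s+1]\}\in\mathcal G$ has probability at least some $c_0>0$.

**Step 2: bound the conditional variance.** On the $k$-th grid interval, the bridge is $\xi_k\psi_k$ plus an independent remainder. Here $\psi_k$ is the tent function of height $\sqrt h/2$, so $\int\psi_k=h^{3/2}/4$. The vectors $\xi_k$ are independent standard Gaussians, independent of $\mathcal G$.

Since $\psi_k$ vanishes at the endpoints, variation of constants gives

$$D_k:=\frac{\partial X_{s+1}}{\partial\xi_k}=\sigma\int J_{s+1,u}\,Db(X_u)\,\psi_k(u)\,du.$$

Let $t_k$ be the left endpoint of the interval, and let $A_k$ be the $\psi_k$-weighted average of $Db(\bar X_u)$. By (7),

$$\mathbb E[D_k\mid\mathcal G]=\tfrac14\sigma h^{3/2}\big(\bar J_{s+1,t_k}A_k+O(h+\mathbb E\omega)\big).$$

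On $\mathcal A_0$, for $t_k\ge s+1/2$, the symmetric part of $A_k$ is at most $-mI$. The least singular value of $\bar J_{s+1,t_k}A_k$ is then at least $me^{-L}$. There are at least $n/2-1$ such intervals. Bessel's inequality and Gaussian integration by parts give, on $\mathcal A_0$,

$$\operatorname{Var}(\langle v,X_{s+1}\rangle\mid\mathcal G)\ge\sum_k\big|\mathbb E[D_k\mid\mathcal G]^\top v\big|^2\ge ch^2.$$

**Step 3: pass to probabilities.** Given $\mathcal F$, the variable $X'_{s+1}$ has the conditional law of $X_{s+1}$ given $\mathcal G$. Hence $\mathbb E[\langle v,\delta\rangle^2\mid\mathcal F]\ge ch^2$ on $\mathcal A_0$.

Both endpoints are approximated by the same Euler scheme started at $X_s$. Lemma A.1(b,c) therefore gives $\mathbb E|\delta|^4\le Ch^4$. For a large constant $K$, the event

$$\mathcal A=\mathcal A_0\cap\{|X_{s+1}|\le K\}\cap\{\mathbb E[|\delta|^4\mid\mathcal F]\le Kh^4\}$$

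has probability at least $c_0/2$. On it, the Paley–Zygmund inequality gives $|\langle v,\delta\rangle|\ge ch$ with conditional probability at least some $c_1>0$. For large $C$, Markov's inequality bounds the conditional probability of $|\delta|>Ch$ by $c_1/2$. ∎

### A.4 Regular amplification and the lower bound

**Lemma A.4 (Regular amplification).** Suppose $q>\bar\alpha$ and $\Lambda$ is differentiable at $q$. Put $\ell=\Lambda'(q)$, so that $\ell\ge\Lambda(q)/q>0$. Fix $K>0$ and $0<\zeta<\Lambda(q)/q$. For all large integers $T$, uniformly over starting points $|y|\le K$, the following event has probability at least $e^{-q\ell T}$:

$$\|J_T\|\ge e^{(\ell-\zeta)T},\qquad\|J_{j,i}\|\le e^{\ell(j-i)+\zeta T}\quad\text{for all integers }0\le i\le j\le T. \tag{8}$$

*Proof.* For fixed $a\ge0$, Definition 3.1 gives $M_t(a)\le e^{\Lambda(a)t+o(T)}$ uniformly over $t\le T$.

**Step 1: remove the supremum over starting points.** Let $M_t^R=\sup_{x\in B_R}\mathbb E\|J_t(x)\|^q$. Before a path enters $B_R$, its linearization has norm at most one. The strong Markov property gives

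$$e^{\Lambda(q)T}\le M_T(q)\le\max\Big\{1,\sup_{t\le T}M_t^R\Big\}.$$

Since $\Lambda(q)>0$, some $t\le T$ satisfies $M_t^R\ge e^{\Lambda(q)T}/2$. The upper bound on $M_t(q)$ forces $T-t=o(T)$. Hence

$$M_T^R\ge e^{-qL(T-t)}M_t^R\ge e^{\Lambda(q)T-o(T)}.$$

Set $F(z)=\mathbb E\|J_{T-1}(z)\|^q\le e^{qLT}$. Then $P_1F(x)$ and $\mathbb E\|J_T(x)\|^q$ differ by a factor of at most $e^{qL}$. For $x\in B_R$ and $|y|\le K$, Lemma A.1(e) gives

$$(P_1F(x))^r\le C_re^{(r-1)qLT}P_1F(y).$$

Letting $T\to\infty$ and then $r\downarrow1$, we obtain, uniformly in $|y|\le K$,

$$\mathbb E\|J_T(y)\|^q\ge e^{\Lambda(q)T-o(T)}. \tag{9}$$

**Step 2: discard irregular paths.** By differentiability, there is $a\in(0,q)$ with

$$\Lambda(q\pm a)\le\Lambda(q)\pm a\ell+a\zeta/2.$$

Use $\|J_T\|\le\|J_{T,j}\|\,\|J_{j,i}\|\,\|J_i\|$ and the Markov property. The paths violating the upper bound in (8) at $(i,j)$ contribute at most

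$$M_{T-j}(q)\,M_{j-i}(q+a)\,M_i(q)\,e^{-a\ell(j-i)-a\zeta T}\le e^{(\Lambda(q)-a\zeta/2)T+o(T)}$$

to $\mathbb E\|J_T\|^q$. The paths violating the lower bound contribute at most $e^{a(\ell-\zeta)T}M_T(q-a)$, which obeys the same estimate.

There are $O(T^2)$ conditions. Thus (9) remains true when the expectation is restricted to the event (8). On that event, $\|J_T\|^q\le e^{q(\ell+\zeta)T}$. Its probability is therefore at least $e^{(\Lambda(q)-q\zeta-q\ell)T-o(T)}$, which exceeds $e^{-q\ell T}$ for large $T$. ∎

**Proof of Theorem 3.1(2).** Taking $s=t-1$ in Lemma A.3 and using (3) gives $e_p^*\ge ch^p$. We turn to the second bound.

**Step 1: choose the window.** Take $q,\ell,\zeta$ as in Lemma A.4, and set

$$T=\Big\lfloor\frac{\log n}{\ell+5\zeta}\Big\rfloor,\qquad\text{so that}\qquad he^{\ell T}\asymp e^{-5\zeta T}.$$

For $t\ge T+1$, resample the bridges in $[s,s+1]$ with $s=t-T-1$. Measure time from $s+1$. Let $\delta_u$ be the difference of the two paths and $J$ the linearization along $X$.

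The event (8) and a top right singular vector $v$ of $J_T$ are functions of $W$. The conditional law of $\delta_0$ given all of $W$ equals its conditional law given $\mathcal F$. By Lemmas A.3 and A.4, with probability at least $ce^{-q\ell T}\ge ch^q$, the event (8) holds together with

$$|\langle v,\delta_0\rangle|\ge ch,\qquad|\delta_0|\le Ch.$$

**Step 2: control the nonlinear remainder.** On this event, $\|J_{u,r}\|\le C_1e^{\ell(u-r)+\zeta T}$ for all real $0\le r\le u\le T$. The two paths now have the same noise, so

$$|\delta_u-J_u\delta_0|\le C\int_0^u\|J_{u,r}\|\,|\delta_r|^2\,dr.$$

As long as $|\delta_r|\le2C_1|\delta_0|e^{\ell r+\zeta T}$ on $[0,u]$, the right side is at most

$$C|\delta_0|^2e^{2\ell u+3\zeta T}\le C|\delta_0|e^{\ell u-2\zeta T}.$$

For large $n$, this is less than $C_1|\delta_0|e^{\ell u+\zeta T}/2$. By continuity, the assumed bound persists up to time $T$. Consequently,

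$$|\delta_T|\ge che^{(\ell-\zeta)T}-Che^{(\ell-2\zeta)T}\ge ce^{-6\zeta T}\ge ch^{6\zeta/\ell}.$$

**Step 3: choose the parameters.** By (3), $e_p^*(n,t)\ge ch^{q+6p\zeta/\ell}$. A convex function is differentiable off a countable set, so we may choose $q<\bar\alpha+\eta/2$. Then choose $\zeta$ small enough that $6p\zeta/\ell<\eta/2$. ∎

### A.5 The sign of the Lyapunov exponent

**Proof of Theorem 3.1(3).** Jensen's inequality gives $\Lambda(q)\ge q\lambda$, which settles the case $\lambda>0$.

Suppose $\lambda<0$, and put $a_t(x)=\mathbb E\log\|J_t(x)\|$. Choose $T$ with $\int a_T\,d\mu\le-2$. By Lemma A.1(b), $P_{iT}a_T\le-1$ on $B_R$ for all large $i$. Subadditivity gives $a_t\le C-t/T$ on $B_R$. Stopping at the entrance time of $B_R$ and using (4), we get

$$\sup_xa_t(x)\le C-\min\{m,1/T\}\,t.$$

Fix $t$ for which the right side is at most $-1$. Since $|\log\|J_t\||\le Lt$, expanding the exponential gives $M_t(q)\le1-q+C_tq^2<1$ for small $q>0$. Thus $\alpha>0$, and convexity gives $\alpha=\bar\alpha$. ∎

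## Appendix B. Gradient drifts

### B.1 Averaging the curvature propagator

Define

$$E_\varepsilon(q)=\inf\Big\{\int(\varepsilon|\nabla g|^2+q\kappa g^2)\,d\mu:\ g\in C_c^\infty,\ \int g^2\,d\mu=1\Big\}.$$

**Lemma B.1.** For $q>0$, we have $\Lambda(q)\le-\min\{E_\varepsilon(q),qm\}$.

*Proof.* Let $F_t(x)=\mathbb E\exp(-q\int_0^t\kappa(X_u^x)\,du)$. The Feynman–Kac semigroup is self-adjoint on $L^2(\mu)$, so $\|F_t\|_{L^2(\mu)}\le e^{-E_\varepsilon(q)t}$.

Apply Lemma A.1(e) with $r=2$, and integrate over $y\in B_R$ against the invariant measure. For $x\in B_R$, this gives

$$F_{t+1}(x)\le e^{qL}P_1F_t(x)\le C\|F_t\|_{L^2(\mu)}.$$

From any other starting point, $\kappa\ge m$ until the path enters $B_R$. The strong Markov property gives $\sup_xF_t(x)\le Ce^{-\min\{E_\varepsilon(q),qm\}t}$. Conclude with (4). ∎

**Lemma B.2.** Suppose $H=\nabla^2V(z)$ has least eigenvalue $-a<0$. For every small $\zeta>0$ there is a ball $B$ centered at $z$, independent of $\varepsilon$, such that

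$$\Lambda(q)\ge q(a-2\zeta)-\nu_B.$$

Here $\nu_B$ is the principal Dirichlet eigenvalue of $-\varepsilon\Delta+\nabla V\cdot\nabla$ on $B$.

*Proof.* Choose $B$ so that $\|\nabla^2V-H\|\le\zeta$ on it. Split a solution of $\dot v=-\nabla^2V(X)v$ as $v_1+v_2$, with $v_1$ in the eigenspace of $H$ for $-a$ and $v_2$ orthogonal to it. While $X\in B$, there is $g>0$, depending only on $H$, such that

$$\tfrac d{dt}|v_1|\ge a|v_1|-\zeta|v|,\qquad\tfrac d{dt}|v_2|\le(a-g)|v_2|+\zeta|v|.$$

For $\zeta<g/4$, the cone $|v_2|\le|v_1|$ is invariant. Hence $\|J_t\|\ge e^{(a-2\zeta)t}$ as long as the path stays in $B$. Started at a maximum of the principal eigenfunction, the path stays in $B$ until time $t$ with probability at least $e^{-\nu_Bt}$. ∎

### B.2 Proof of Theorem 4.1

**Step 1: convexity.** If $V$ is convex, then $\kappa\ge0$. By (4) and Lemma A.1(d), there is $\theta>0$ such that

$$M_1(q)\le1-\theta+\theta e^{-qm/2}<1\qquad\text{for all }q>0.$$

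Thus $\alpha=\infty$. If $V$ is not convex, Lemma B.2 gives $\Lambda(q)>0$ for large $q$. The statement about order one follows from Theorem 3.1.

**Step 2: dimension one.** The spectral gap $\gamma$ is positive because $V$ is a bounded perturbation of a strongly convex function. Given $g\in C_c^\infty$, let $f'=g$ and $\mathcal Lf=\varepsilon g'-V'g$. Integration by parts and the spectral gap give

$$\varepsilon\int(\varepsilon g'^2+V''g^2)\,d\mu=\int(\mathcal Lf)^2\,d\mu\ge\gamma\varepsilon\int g^2\,d\mu.$$

Hence $E_\varepsilon(q)\ge\gamma-(q-1)\|V''\|_\infty$ for $q\ge1$. Apply Lemma B.1.

**Step 3: the lower limit at low temperature.** This step and the next are the harmonic approximation (Simon, 1983), written out for our operator. With $\psi=ge^{-V/(2\varepsilon)}$,

$$\int\varepsilon|\nabla g|^2e^{-V/\varepsilon}\,dx=\int\Big[\varepsilon|\nabla\psi|^2+\Big(\frac{|\nabla V|^2}{4\varepsilon}-\frac{\Delta V}2\Big)\psi^2\Big]dx. \tag{10}$$

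There are finitely many critical points $z$. Write $H_z=\nabla^2V(z)$ and fix $\zeta\in(0,1)$. Choose a smooth, compactly supported matrix field $S$ with $\|S\|\le1-\zeta$, equal to $(1-\zeta)\operatorname{sign}(H_z)$ near each $z$. Put $Z=S\nabla V$.

Expanding $\int\varepsilon|\nabla\psi+Z\psi/(2\varepsilon)|^2\,dx\ge0$ gives

$$\int\varepsilon|\nabla\psi|^2\,dx\ge\int\Big(\frac{\operatorname{div}Z}2-\frac{|Z|^2}{4\varepsilon}\Big)\psi^2\,dx.$$

Together with (10), this yields

$$E_\varepsilon(q)\ge\inf_x\Big[\frac{\zeta|\nabla V|^2}{4\varepsilon}+\frac{\operatorname{div}Z-\Delta V}2+q\kappa\Big].$$

As $\varepsilon\to0$, the first term tends to infinity uniformly outside any neighborhood of the critical points. The remaining terms are bounded and continuous. At $z$ their sum is $\operatorname{tr}H_z^--\frac\zeta2\operatorname{tr}|H_z|+q\kappa(z)$. Letting $\varepsilon\to0$ and then $\zeta\to0$, we obtain

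$$\liminf_{\varepsilon\to0}E_\varepsilon(q)\ge\min_z\big(\operatorname{tr}H_z^-+q\kappa(z)\big).$$

At a local minimum, $\kappa(z)>0$. At any other critical point, $\kappa(z)=-\|H_z^-\|$. The right side is thus positive for $0<q<\alpha_0$. Lemma B.1 gives $\liminf_{\varepsilon\to0}\alpha\ge\alpha_0\ge1$. In particular, $\alpha=\bar\alpha$ for small $\varepsilon$.

**Step 4: the upper limit.** Suppose $\alpha_0<\infty$, and let $z$ attain it. Translate so that $z=0$, write $H=H_z$, and take $B$ from Lemma B.2.

In (10), use $\psi=\chi\exp(-\langle x,|H|x\rangle/(4\varepsilon))$, where $\chi\in C_c^\infty(B)$ equals one near the origin. Up to exponentially small errors, $\psi^2$ is proportional to the Gaussian density with covariance $\varepsilon|H|^{-1}$. After normalization, the three terms in (10) converge to $\operatorname{tr}|H|/4$, $\operatorname{tr}|H|/4$ and $-\operatorname{tr}H/2$. Thus

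$$\limsup_{\varepsilon\to0}\nu_B\le\operatorname{tr}H^-.$$

For $q>\alpha_0$, Lemma B.2 with small $\zeta$ gives $\Lambda(q)>0$ for all small $\varepsilon$. Hence $\limsup_{\varepsilon\to0}\bar\alpha\le\alpha_0$.

Finally, components of the sublevel sets of a coercive Morse function merge only at critical points of index one. If there are two local minima, such a point exists because $\mathbb R^d$ is connected. Its ratio in the definition of $\alpha_0$ is one. ∎

### B.3 Proof of Theorem 4.2

**Step 1: choose the frequencies.** If $k$ is uniform on the unit sphere and $|u|=1$, then

$$\mathbb E\big[\tfrac12\langle k,u\rangle^2-\langle k,u\rangle^4\big]=\frac1{2d}-\frac3{d(d+2)}=\frac{d-4}{2d(d+2)}>0.$$

Apply the law of large numbers to the coefficients of this polynomial in $u$. It gives pairwise nonparallel unit vectors $k_1,\dots,k_N$ such that, with $c_j=\langle k_j,u\rangle$,

$$G(u):=\frac1N\sum_j\big(\tfrac12c_j^2-c_j^4\big)\ge g_0>0\qquad\text{for all }|u|=1.$$

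Set $U(x)=N^{-1/2}\sum_j\cos\langle k_j,x\rangle$.

**Step 2: construct a corrector.** For the potential $\theta U$, let $v$ solve the linearized equation and put $u=v/|v|$. The pair $(X,u)$ has generator $\Delta_x+\theta\mathcal B$, and $\frac d{dt}\log|v|=\theta Q(X,u)$, where

$$\mathcal BF=-\langle\nabla U,\nabla_xF\rangle-\langle(I-uu^\top)\nabla^2U\,u,\nabla_uF\rangle,$$

$$Q=-\langle u,\nabla^2U\,u\rangle=N^{-1/2}\sum_jc_j^2\cos\langle k_j,x\rangle.$$

We have $\Delta_xQ=-Q$. The function $\mathcal BQ$ is a finite trigonometric sum in $x$, with frequencies $\pm k_i\pm k_j$. Only the terms with $i=j$ contribute to its constant term, which equals

$$-\frac1{2N}\sum_jc_j^2+\frac1N\sum_jc_j^2(1-c_j^2)=G(u).$$

We can therefore solve $\Delta_x\phi=G-\mathcal BQ$ term by term. The solution is bounded together with its derivatives. For $F=\theta Q+\theta^2\phi$ and a sufficiently small fixed $\theta>0$,

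$$\theta Q+(\Delta_x+\theta\mathcal B)F=\theta^2G+\theta^3\mathcal B\phi\ge a_0:=\theta^2g_0/2. \tag{11}$$

**Step 3: confine the potential.** Choose a smooth $\chi$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Choose a smooth $w$ vanishing on $(-\infty,0]$, with $0\le w''\le1$ and $w''=1$ on $[1,\infty)$. For $\rho\ge1$, set

$$V(x)=\theta\,\chi(|x|-\rho)\,U(x)+w(|x|-\rho).$$

Its second and third derivatives are bounded uniformly in $\rho$. Also $\nabla^2V\succeq I/2$ for $|x|\ge2\rho+2$. Assumption 5.1 therefore holds.

Put $D(x)=(1+|x|-\rho)\mathbf 1_{\{|x|>\rho\}}$. Outside $B_\rho$ we have $|\nabla V|\le CD$. In polar coordinates, $\int De^{-V}\le C\rho^{d-1}$ and $\int e^{-V}\ge c\rho^d$. Hence $\int D\,d\mu\le C/\rho$.

**Step 4: prove persistent separation.** For $x\ne y$, let $\delta_t=X_t^y-X_t^x$ and $u_t=\delta_t/|\delta_t|$. Then $\dot\delta_t=-\bar H_t\delta_t$, where $\bar H_t$ is the average of $\nabla^2V$ on the segment between the paths. In particular $\delta_t\ne0$, and

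$$\|\bar H_t-\nabla^2V(X_t^x)\|\le C\min\{|\delta_t|,1\}.$$

Apply Itô's formula to $\log|\delta_t|+F(X_t^x,u_t)$. The process $u_t$ has finite variation, and the martingale term has bounded integrand. By (11), the drift is at least

$$a_0-C_2D(X_t^x)-C_2\min\{|\delta_t|,1\},$$

where $C_2$ does not depend on $\rho$. Fix $\rho$ so that $C_2\int D\,d\mu\le a_0/2$.

The function $F$ is bounded, and $\log|\delta_t|$ is bounded above by Lemma A.1(a). By Lemma A.1(b), $\mathbb ED(X_t^x)\to\int D\,d\mu$. Taking expectations and dividing by $t$ proves (5) with $c=a_0/(2C_2)$.

The same calculation applies to $J_t(x)v$ in place of $\delta_t$, without the last error term. It gives $\lambda\ge a_0/2$.

**Step 5: deduce the error bound.** Resample the bridges in $[0,1]$. For large $n$, Lemma A.3 gives $\mathbb P(X_1\ne X_1')\ge c$. Condition at time one, and apply (5) and Fatou's lemma. Since separations grow by at most a factor $e^L$ in unit time,

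$$\limsup_{j\to\infty}\mathbb E\min\{|X_j-X_j'|,1\}\ge c'>0,$$

where $j$ runs over the integers and $c'$ does not depend on $n$. Now (3) gives $\sup_te_p^*(n,t)\ge c_p$ for large $n$. Every coarser grid is contained in one of these fine grids, so the bound holds for all $n$. ∎
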